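\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[parfill]{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\Ef}{E_{\mathrm{fact}}}
\newcommand{\El}{E_{\mathrm{learn}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Error Bounds for Masked Diffusions with\\ Adaptive Planners and Fixed Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A masked diffusion model generates $N$ tokens in $K<N$ iterations by treating the tokens of each iteration as conditionally independent. Lavenant and Zanella bounded the resulting error, in relative entropy, by a quantity of order $N/K$. Their bound holds on average over a uniformly random ordering, which is not allowed to depend on the generated tokens. We remove both restrictions. We prove a sharp exponential moment inequality for planners that favour coordinates in an arbitrary adaptive way, subject to a speed limit on each coordinate. It gives the rate $N/K$, and the finer rates based on total and dual total correlation, with exponentially high probability over a random seed that is drawn only once. For random orderings with prescribed block sizes we show that the original bound holds, with the same constant, up to a Poisson tail. This answers a question of Lavenant and Zanella. Finally, a regular information profile forces the error to concentrate around its mean if $K\ll\sqrt N$, but not if $K\gg\sqrt N$.
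\end{abstract}

\section{Set-up, background and objectives}

Let $\pi$ be a probability distribution on $\sX^N$, where $N\geq2$ and $\sX$ is a finite set with at least two elements. We write $[N]=\{1,\dots,N\}$ and $L=\log|\sX|$. Entropies $H$ and mutual informations $I$ refer to $\bx\sim\pi$. The dependence among the coordinates will be measured by the total correlation and the dual total correlation \cite{austin},
\[
\TC(\pi)=\sum_{i}H(x_i)-H(\bx),\qquad \DTC(\pi)=H(\bx)-\sum_i H(x_i|\bx_{-i}),
\]
and by
\[
D_i(\pi)=I(x_i;\bx_{-i})\leq L,\qquad D(\pi)=\frac1N\sum_i D_i(\pi)=\frac{\TC(\pi)+\DTC(\pi)}{N}.
\]

\paragraph{Unmasking algorithms}
We use the framework of Lavenant and Zanella \cite{lz}. Initially every coordinate is masked. At iteration $k$ a \emph{planner} selects a set $z_k$ of masked coordinates, possibly empty. The tokens $x_i$, $i\in z_k$, are then drawn independently from learned approximations of $\pi(x_i|\bx_{\bz_{<k}})$, where $\bz_{<k}=z_1\cup\dots\cup z_{k-1}$. The cost of a sample is the number $K$ of iterations. The planner is a function of a random seed $\omega$ and of the \emph{history} $(z_l,\bx_{z_l})_{l<k}$. It is called adaptive if it uses the values of the tokens, as the rules based on the model's confidence do.

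\paragraph{The factorization error}
Once the seed is fixed, the sets $z_k$ are functions of the output $\bx$. Denote by $\TC_\pi(z_k|\bx_{\bz_{<k}})$ the total correlation of $\pi(\bx_{z_k}|\bx_{\bz_{<k}})$, and let
\[
\Ef(\omega)=\E_{\pi(\bx)}\Big[\sum_{k\geq1}\TC_\pi(z_k|\bx_{\bz_{<k}})\Big],\qquad \Ef=\E[\Ef(\omega)].
\]
The output law $p^\omega$ obtained with the seed $\omega$ satisfies $\mathrm{KL}(\pi\|p^\omega)=\El(\omega)+\Ef(\omega)$, where the learning error $\El(\omega)$ vanishes if the conditionals are exact \cite{benhamu}. If the seed is redrawn for every sample, the divergence is at most $\E[\El(\omega)]+\Ef$ \cite[Prop.~2]{lz}. This paper is about the factorization error only.

\paragraph{Known bounds}
For a general planner, $\Ef$ can be as large as $(N-K)L$ \cite[Lemma~4]{lz}. In the \emph{random-order case} the seed is a uniform permutation of $[N]$, and $\bz=(z_1,\dots,z_K)$ is obtained by cutting it into consecutive blocks. If $s_{\max}$ is the size of the largest block, the main bound of \cite[Thm.~7]{lz}, which sharpens one of Li and Cai \cite{licai}, is
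\begin{equation}\label{eq:lz}
\Ef\leq(\E[s_{\max}]-1)\,D(\pi).
\end{equation}
This is of order $N/K$ for equal blocks, but it has two limitations, both pointed out in \cite{lz}. First, it does not cover adaptive planners. Second, it is an average. If one ordering is drawn and then kept, Markov's inequality gives \eqref{eq:lz} with probability $1-e^{-t}$ only after multiplying it by $e^t$. Stronger concentration is conjectured in \cite[Sec.~4.4]{lz}, possibly under assumptions on the information profile of $\pi$.

\paragraph{Objective and contributions}
\emph{Which planners obey a bound like \eqref{eq:lz}, and does the bound hold for a single draw of the seed?}

Our main result, Theorem~\ref{thm:clock}, addresses both questions. Each coordinate has its own clock and is unmasked when the clock passes a random threshold. The planner may move the clocks in any adaptive way, by at most $\delta$ per iteration. Then $\Ef\leq\delta ND(\pi)$ and, with probability at least $1-e^{-t}$,
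\[
\Ef(\omega)\leq\Big(\sqrt{\delta ND(\pi)}+\sqrt{2Lt}\Big)^2 .
\]
If the speed limit varies linearly from $\delta_0$ to $\delta_1$ as a clock advances, $\delta ND(\pi)$ is replaced by $\delta_0\TC(\pi)+\delta_1\DTC(\pi)$. The leading constant is optimal (Lemma~\ref{lem:sharp}). As a consequence, any confidence rule has a randomized version with error $O(ND(\pi)/K)$ for every target (Corollary~\ref{cor:confidence}).

For random orderings with prescribed sizes, Theorem~\ref{thm:poisson} gives an exponential inequality whose derivative at the origin is \eqref{eq:lz}. It needs no assumption on $\pi$. Theorem~\ref{thm:profile} refines it through the information profile, and Theorem~\ref{thm:threshold} locates at $K\asymp\sqrt N$ the threshold for concentration around the mean.

\paragraph{Related work}
The mean error of a random ordering is known exactly \cite{lz,chen}. Suitable schedules make it of order $\TC(\pi)\log N/K$ or $\DTC(\pi)\log N/K$ \cite{chen,zhao}, and Dmitriev, Huang and Wei \cite{dmitriev} and Wainwright \cite{wainwright} replace these two quantities by smaller ones. Secchi and Zanella \cite{secchi} study tau-leaping, where all coordinates share one deterministic clock. In that special case our bound on the mean follows from their Theorem~1 and Lemma~2. All these results average over a non-adaptive uniform ordering. The high-probability certificates of \cite{wainwright} concern the data used to estimate a schedule, not the ordering.

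For adaptive planners, \cite{benhamu,caili} control the error by imposing an entropy budget on each block, so that the number of iterations depends on the entropies encountered. Wen et al.\ \cite{wen} prove lower bounds for deterministic adaptive rules. We are not aware of an earlier bound of the form \eqref{eq:lz} that allows arbitrary adaptive priorities, or of an exponential tail bound over the ordering that is valid for every $\pi$.

\section{Preliminaries}

\paragraph{Rewriting the error with a set function}
For $S\subseteq[N]$ and $i\notin S$, let
\[
h(S)=H(\bx_S)-\sum_{j\in S}H(x_j|\bx_{-j}),\qquad h(i|S)=h(S\cup\{i\})-h(S)=H(x_i|\bx_S)-H(x_i|\bx_{-i}).
\]
Since conditioning reduces entropy,
\begin{equation}\label{eq:mono}
0\leq h(i|S')\leq h(i|S)\leq h(i|\emptyset)=D_i(\pi)\qquad\text{for }S\subseteq S'\subseteq[N]\setminus\{i\}.
\end{equation}
Write $\TC_\pi(z)$ for the total correlation of $\bx_z$, and $\pi^{\bx_z}$ for the law of the other coordinates given $\bx_z$. Expanding the definitions gives, for $i\notin z$,
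\begin{equation}\label{eq:update}
\begin{gathered}
\TC_\pi(z)=\sum_{j\in z}D_j(\pi)-h(z),\qquad
\E_{\pi(\bx_z)}[D_i(\pi^{\bx_z})]=h(i|z),\\
\E_{\pi(\bx_z)}[\DTC(\pi^{\bx_z})]=\DTC(\pi)-h(z).
\end{gathered}
\end{equation}
In the proofs of Theorems~\ref{thm:clock}, \ref{thm:poisson} and~\ref{thm:profile} we divide all entropies by $L$, so that $L=1$. The functions $\exp$ and $\log$ keep their natural base.

\paragraph{From exponential moments to tails}
We will use Chernoff's bound in the following standard form.

\begin{lemma}\label{lem:chernoff}
Let $F\geq0$ satisfy $\log\E[e^{\lambda F}]\leq\mu\lambda/(1-b\lambda)$ for $0<\lambda<1/b$. Then $\E[F]\leq\mu$, and $\Pr\big(F>(\sqrt\mu+\sqrt{bt})^2\big)\leq e^{-t}$ for all $t>0$.
\end{lemma}

\begin{proof}
For the first claim, use Jensen's inequality and let $\lambda\to0$. This also settles the case $\mu=0$. Otherwise, Markov's inequality gives $F\leq\mu/(1-b\lambda)+t/\lambda$ with probability at least $1-e^{-t}$, and we choose $b\lambda=\sqrt{bt}/(\sqrt\mu+\sqrt{bt})$.
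\end{proof}

\section{The adaptive case}

\subsection{Planners driven by clocks}

The seed of a \emph{clock planner} is a vector $U=(U_1,\dots,U_N)$ of independent thresholds, uniform on $(0,1]$. Coordinate $i$ has a clock that starts at $\alpha^i_0=0$. At iteration $k$ the planner moves the clock of each masked coordinate to a position $\alpha^i_k\in[\alpha^i_{k-1},1]$ and unmasks
\[
z_k=\{i\notin\bz_{<k}:U_i\leq\alpha^i_k\}.
\]
The positions $\alpha_k^i$ are arbitrary functions of the history. They depend on $U$ only through it.

Given the history, the masked coordinates enter $z_k$ independently, with probabilities $p^i_k=(\alpha^i_k-\alpha^i_{k-1})/(1-\alpha^i_{k-1})$. Conversely, every planner that selects coordinates independently given the history can be realized in this way, with $1-\alpha_k^i=\prod_{l\leq k}(1-p_l^i)$. The class thus contains tau-leaping and all deterministic adaptive planners. Our only assumption is a speed limit: for some $\delta_0,\delta_1\in[0,1]$,
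\begin{equation}\label{eq:speed}
\alpha^i_k-\alpha^i_{k-1}\leq\delta(\alpha^i_{k-1}),\qquad\text{where }\delta(\alpha)=\delta_0(1-\alpha)+\delta_1\alpha .
\end{equation}
The clocks need not be synchronized, and a clock may stay still for any length of time.

\begin{theorem}\label{thm:clock}
Consider any distribution $\pi$ and any clock planner satisfying \eqref{eq:speed}. Let $\lambda\geq0$ and $\eta=e^\lambda-1$, with $(\delta_1-\delta_0)\eta<1$. Then
\begin{equation}\label{eq:main}
\log\E\big[e^{\lambda\Ef(U)/L}\big]\leq\frac{ND(\pi)}{L}\log(1+\delta_0\eta)-\frac{\DTC(\pi)}{L}\log\big(1-(\delta_1-\delta_0)\eta\big).
\end{equation}
In particular, with $\mu=\delta_0\TC(\pi)+\delta_1\DTC(\pi)$, for every $t>0$,
\begin{equation}\label{eq:main_tail}
\Ef\leq\mu\qquad\text{and}\qquad\Pr\Big(\Ef(U)>\big(\sqrt\mu+\sqrt{2Lt}\big)^2\Big)\leq e^{-t}.
\end{equation}
\end{theorem}

The proof of \eqref{eq:lz} uses the symmetry of a uniform permutation, which is lost here. We instead bound the future error by a potential that is linear in $\DTC$ and in the $D_i$, so that \eqref{eq:update} describes its evolution exactly. Its coefficients are
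\[
\kappa=-\log\big(1-(\delta_1-\delta_0)\eta\big),\qquad \ell(\alpha)=\log\Big(1+\frac{\eta\,\delta(\alpha)}{1-\alpha}\Big)\quad(0\leq\alpha<1),
\]
with the convention $\ell(1)=0$. They are chosen so that the following inequality holds.

\begin{lemma}\label{lem:one}
Let $0\leq\alpha<1$, let $\alpha\leq\beta\leq\min\{1,\alpha+\delta(\alpha)\}$ and set $p=(\beta-\alpha)/(1-\alpha)$. For all $0\leq y\leq d\leq1$,
\[
p\,e^{\lambda(d-y)-\kappa y}+(1-p)\,e^{y\ell(\beta)}\leq e^{d\ell(\alpha)}.
\]
\end{lemma}

\begin{proof}
The left-hand side divided by the right-hand side is convex in $(d,y)$, so it suffices to check the three vertices of the triangle. At $(0,0)$ both sides equal $1$. At $(1,0)$ the left-hand side is $1+p\eta$, and $p\leq\delta(\alpha)/(1-\alpha)$. At $(1,1)$ we add the two relations
\[
p\,e^{-\kappa}=p-\eta\,\frac{\delta(\beta)-\delta(\alpha)}{1-\alpha},\qquad (1-p)\,e^{\ell(\beta)}\leq1-p+\frac{\eta\,\delta(\beta)}{1-\alpha}.
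\]
The second one is an equality if $\beta<1$ and is trivial if $\beta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
We prove a statement that allows any starting point. Let $\pi$ be a law on $\sX^M$ with $M\subseteq[N]$. Let the clocks start at positions $\alpha^i\in[0,1)$, and let the thresholds $U_i$, $i\in M$, be independent and uniform on $(\alpha^i,1]$. Denote by $F_n(U)$ the contribution of the first $n$ iterations to $\Ef(U)$. We claim that every planner satisfying \eqref{eq:speed} obeys
\begin{equation}\label{eq:potential}
\log\E\big[e^{\lambda F_n(U)}\big]\leq\kappa\,\DTC(\pi)+\sum_{i\in M}D_i(\pi)\,\ell(\alpha^i).
\end{equation}
We argue by induction on $n$. For $n=0$ we need the right-hand side to be non-negative. This holds because $\ell(\alpha^i)\geq\log(1+\delta_0\eta)\geq\max\{0,-\kappa\}$ and $0\leq\DTC(\pi)\leq\sum_iD_i(\pi)$.

Let $n\geq1$. The first iteration moves the clocks to deterministic positions $\beta^i$. It unmasks a set $z$ that contains each $i$ independently, with probability $(\beta^i-\alpha^i)/(1-\alpha^i)$. We have
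\[
F_n(U)=\TC_\pi(z)+\sum_{\bx_z}\pi(\bx_z)\,F^{z,\bx_z}_{n-1}(U_{M\setminus z}),
\]
where $F_{n-1}^{z,\bx_z}$ refers to the target $\pi^{\bx_z}$ and to the continuation of the planner after the history $(z,\bx_z)$. Given $z$, the thresholds $U_i$, $i\notin z$, are independent and uniform on $(\beta^i,1]$. The induction hypothesis therefore applies to each $F_{n-1}^{z,\bx_z}$. H\"older's inequality with weights $\pi(\bx_z)$, followed by \eqref{eq:update}, gives
\begin{align*}
\log\E\big[e^{\lambda F_n}\,\big|\,z\big]&\leq\lambda\TC_\pi(z)+\sum_{\bx_z}\pi(\bx_z)\log\E\big[e^{\lambda F_{n-1}^{z,\bx_z}}\,\big|\,z\big]\\
&\leq\lambda\Big(\sum_{i\in z}D_i(\pi)-h(z)\Big)+\kappa\big(\DTC(\pi)-h(z)\big)+\sum_{i\in M\setminus z}h(i|z)\,\ell(\beta^i).
\end{align*}
For $i\in M$ set $y_i=h(i\,|\,\{j\in z:j<i\})\in[0,D_i(\pi)]$. Then $h(z)=\sum_{i\in z}y_i$, and $h(i|z)\leq y_i$ for $i\notin z$ by \eqref{eq:mono}. As $\ell\geq0$, we get
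\[
\E\big[e^{\lambda F_n}\big]\leq e^{\kappa\DTC(\pi)}\,\E\prod_{i\in M}\Big(1_{\{i\in z\}}\,e^{\lambda(D_i(\pi)-y_i)-\kappa y_i}+1_{\{i\notin z\}}\,e^{y_i\ell(\beta^i)}\Big).
\]
The variable $y_i$ depends only on the indicators $1_{\{j\in z\}}$ with $j<i$. We integrate the indicators one at a time, starting from the largest index. By Lemma~\ref{lem:one}, the $i$-th factor contributes at most the constant $e^{D_i(\pi)\ell(\alpha^i)}$. This proves \eqref{eq:potential}.

Taking $M=[N]$ and $\alpha^i=0$, and letting $n\to\infty$, we obtain \eqref{eq:main} by monotone convergence. If $\lambda<1/2$ then $\eta\leq\lambda/(1-\lambda)<1$, and the right-hand side of \eqref{eq:main} equals
\[
\TC(\pi)\log(1+\delta_0\eta)+\DTC(\pi)\log\Big(1+\frac{\delta_1\eta}{1-(\delta_1-\delta_0)\eta}\Big)\leq\frac{\mu\eta}{1-\eta}\leq\frac{\mu\lambda}{1-2\lambda}.
\]
Lemma~\ref{lem:chernoff} now gives \eqref{eq:main_tail}.
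\end{proof}

\subsection{Resulting bounds for confidence rules}

Take any rule that ranks the masked coordinates as a function of the history, for instance by confidence, entropy or position, and fix $m\in[N]$. At each iteration, advance the clocks of the $m$ best ranked masked coordinates as far as \eqref{eq:speed} allows. If fewer than $m$ remain, advance all of them.

\begin{corollary}\label{cor:confidence}
Suppose that $J$ maximal moves bring a clock from $0$ to $1$. Whatever the ranking rule, this planner stops after $K\leq J(1+N/m)$ iterations and satisfies \eqref{eq:main_tail}. In particular, for $\eps\in(0,1]$:
\begin{enumerate}
\item[(i)] if $\delta_0=\delta_1=1/J$, then $\mu=ND(\pi)/J$;
\item[(ii)] if $(\delta_0,\delta_1)=(\eps,\eps/N)$, then $\mu\leq2\eps\,\TC(\pi)$ and one can take $J=O(\eps^{-1}\log N)$;
\item[(iii)] if $(\delta_0,\delta_1)=(\eps/N,\eps)$, then $\mu\leq2\eps\,\DTC(\pi)$ and one can take $J=O(\eps^{-1}\log N)$.
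\end{enumerate}
\end{corollary}

\begin{proof}
There are at most $NJ$ moves in total, so at most $NJ/m$ iterations move $m$ clocks. Once fewer than $m$ coordinates remain, $J$ further iterations suffice. Item (i) follows from $\TC+\DTC=ND$.

Next, $D_i(\pi)=h(\{i\})\leq h([N])=\DTC(\pi)$. The chain rule with $x_i$ placed last gives $D_i(\pi)\leq\TC(\pi)$. Thus $\TC+\DTC\leq N\min\{\TC,\DTC\}$, which yields the bounds on $\mu$ in (ii) and (iii). Finally, a maximal move that does not reach $1$ multiplies $\delta(\alpha)$ by $1+\delta_1-\delta_0$, and $|\delta_1-\delta_0|\geq\eps/2$. Since $\delta(\alpha)$ stays in $[\eps/N,\eps]$, there are at most $\log N/\log(1+\eps/2)$ such moves.
\end{proof}

For example, a planner that only ever considers the $N/10$ most confident coordinates has $\Ef\leq11\,ND(\pi)/K$ with a budget of $K=11J$ iterations. Without a speed limit the situation is very different. Deterministic confidence rules with leftmost tie-breaking have an error of order $N-K$ even on a two-state Markov chain \cite[Thm.~12]{wen}.

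The choice $(\delta_0,\delta_1)=(\eps,0)$ also has a simple meaning. If any adaptive rule proposes a set at each iteration, and each proposed coordinate is accepted independently with probability $\eps$, then $\Ef\leq\eps\,\TC(\pi)$.

\subsection{Lower bounds}

Following \cite{chen}, we use Reed--Solomon codes as test cases. Fix a prime $q\geq N$, a set $A\subseteq[N]$ and $1\leq r<|A|$. Draw a uniform polynomial $P$ of degree less than $r$ over $\mathbb F_q$. Let $\RS(A,r)$ be the law of the vector with $x_i=P(i)$ for $i\in A$ and $x_i=0$ otherwise. Under this law $H(\bx_S)=\min\{|S\cap A|,r\}\log q$. Hence, if a block raises the number of unmasked coordinates of $A$ from $n<r$ to $n'\geq r$, then
\begin{equation}\label{eq:overshoot}
\TC_\pi(z_k|\bx_{\bz_{<k}})=(n'-r)\log q .
\end{equation}

\begin{lemma}\label{lem:sharp}
(i) If $\delta_0=\delta_1>0$, then for all $N$ and $\sX$ there are a target and a planner for which the two sides of \eqref{eq:main} differ by at most $\lambda$.

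(ii) Let $\delta_0>0$ and let $\rho\in(0,1)$ satisfy $\rho+\delta(\rho)\leq1$. As $N\to\infty$, there are targets with $\DTC(\pi)/(ND(\pi))\to\rho$, and planners satisfying \eqref{eq:speed}, such that $\Ef(U)\geq(1-o(1))\mu$ with probability tending to one.
\end{lemma}

\begin{proof}
For (i), let $x_1=\dots=x_N$ be uniform on $\sX$, so that $D(\pi)=L$, and move all clocks at full speed. Then $\Ef(U)\geq(|z_1|-1)L$, and $|z_1|$ is binomial with parameters $N$ and $\delta_0$.

For (ii), take $\pi=\RS([N],r)$ with $r=\lfloor\rho N\rfloor$. Then $\DTC(\pi)=rL$ and $\TC(\pi)=(N-r)L$, so $\mu\sim\delta(\rho)NL$. Move all clocks together until they reach $\beta=\rho-N^{-1/3}$, and then move them to $\beta+\delta(\beta)$. By Chebyshev's inequality, with probability tending to one, fewer than $r$ coordinates are unmasked before this move and $(\rho+\delta(\rho)+o(1))N$ after it. We conclude by \eqref{eq:overshoot}.
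\end{proof}

\section{The random-order case}

We now return to the setting of \eqref{eq:lz}. Fix integers $0=a_0<a_1<\dots<a_K=N$, let $\sigma$ be a uniform permutation of $[N]$, and set $z_k=\{\sigma_j:a_{k-1}<j\leq a_k\}$. We write $\sigma_{\leq j}=\{\sigma_1,\dots,\sigma_j\}$, and $T_i$ for the position of $i$ in $\sigma$. By the chain rule, the error of the partition $\bz$ is
\begin{equation}\label{eq:sumX}
\Ef(\bz)=\sum_{i=1}^NX_i,\qquad X_i=h(i|\bz_{<k})-h(i|\sigma_{<T_i})\in[0,D_i(\pi)]\quad\text{for }i\in z_k .
\end{equation}
Prescribing the sizes makes the selections dependent, so a different argument is needed.

\subsection{A Poisson bound}

\begin{theorem}\label{thm:poisson}
For every $\pi$, every choice of sizes and every $\lambda\geq0$,
\begin{equation}\label{eq:poisson}
\log\E\big[e^{\lambda\Ef(\bz)}\big]\leq\frac{s_{\max}-1}{N}\sum_{i=1}^N\big(e^{\lambda D_i(\pi)}-1\big).
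\end{equation}
Consequently, for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:poisson_tail}
\Ef(\bz)\leq\Big(\sqrt{(s_{\max}-1)D(\pi)}+\sqrt{Lt}\Big)^2 .
\end{equation}
\end{theorem}

The proof rests on a bound for all mixed moments of the $X_i$.

\begin{lemma}\label{lem:mixed}
For every $S\subseteq[N]$ of size $r$,
\[
\E\Big[\prod_{i\in S}X_i\Big]\leq\frac{(s_{\max}-1)^r}{N(N-1)\cdots(N-r+1)}\prod_{i\in S}D_i(\pi).
\]
\end{lemma}

\begin{proof}
Let $B_i(y)$ be the event that $h(i|\sigma_{<T_i})\leq y<h(i|\bz_{<k})$, where $z_k$ is the block of $i$. Then $X_i=\int_0^{D_i(\pi)}1_{B_i(y)}\,\mathrm dy$. By Fubini's theorem it suffices to fix levels $(y_i)_{i\in S}$ and to bound the probability of $B=\bigcap_{i\in S}B_i(y_i)$ by the fraction in the statement.

On $B$, let $\tau_i$ be the first index $j<T_i$ with $h(i|\sigma_{\leq j})\leq y_i$. By \eqref{eq:mono} we have $\tau_i>a_{k-1}$, so the delay $T_i-\tau_i$ lies in $\{1,\dots,s_{\max}-1\}$. Condition on the relative order of the coordinates outside $S$. This leaves $N(N-1)\cdots(N-r+1)$ equally likely permutations. We claim that those in $B$ are determined by their $r$ delays, which proves the lemma.

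Let $\sigma,\sigma'$ be two of them with the same delays, and suppose that they agree before position $j$. If $\sigma_j=i\in S$, then $\tau_i<j$ can be read from the common prefix. It is thus the same for $\sigma'$, and equality of the delays gives $\sigma'_j=i$. The same holds with $\sigma$ and $\sigma'$ exchanged. If neither $\sigma_j$ nor $\sigma_j'$ is in $S$, both are the next coordinate in the fixed relative order. By induction $\sigma=\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $v_i=e^{\lambda D_i(\pi)}-1$ and $\bar v=\frac1N\sum_iv_i$. By convexity $e^{\lambda X_i}\leq1+v_iX_i/D_i(\pi)$, where the last term is read as zero if $D_i(\pi)=0$. We expand the product over $i$ and apply Lemma~\ref{lem:mixed}. With $e_r$ denoting the elementary symmetric polynomials, Maclaurin's inequality $e_r(v)\leq\binom Nr\bar v^r$ gives
\[
\E\big[e^{\lambda\Ef(\bz)}\big]\leq\sum_{r=0}^N\frac{(s_{\max}-1)^r}{r!}\,\frac{e_r(v)}{\binom Nr}\leq e^{(s_{\max}-1)\bar v}.
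\]
This is \eqref{eq:poisson}. With $L=1$ and $\lambda<1$ we have $\bar v\leq D(\pi)(e^\lambda-1)\leq D(\pi)\lambda/(1-\lambda)$, so Lemma~\ref{lem:chernoff} gives \eqref{eq:poisson_tail}.
\end{proof}

Dividing \eqref{eq:poisson} by $\lambda$ and letting $\lambda\to0$ recovers \eqref{eq:lz}, after conditioning on the sizes if they are random and independent of $\sigma$. For $s_{\max}=100$ and $D(\pi)=L$, confidence $0.999$ costs a factor $1.6$ in \eqref{eq:poisson_tail}, against $1000$ with Markov's inequality. Moreover, replacing $t$ by $t+\log n$ gives one ordering that serves $n$ given targets at once, such as the laws of the answers to $n$ prompts.

\subsection{Bounds through the information profile}

The information profile is $f(j)=-\E_\sigma[H(x_{\sigma_{j+1}}|\bx_{\sigma_{\leq j}})]$, for $0\leq j<N$. Its increments are
\[
\Delta f(j)=f(j)-f(j-1)=\E_\sigma[I(x_{\sigma_j};x_{\sigma_{j+1}}|\bx_{\sigma_{<j}})],
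\]
and they sum to $D(\pi)$. With $r_\ba(j)=\min\{a_k:a_k\geq j\}$, Lemmas~6 and~8 of \cite{lz} state that
\begin{equation}\label{eq:exact}
\Ef=\sum_{j=1}^{N-1}(r_\ba(j)-j)\,\Delta f(j).
\end{equation}
The next result shows that a single ordering obeys this formula as an upper bound, once the weights $r_\ba(j)-j$ are replaced by a Lipschitz majorant. The fluctuations involve
\[
\Gamma(\pi)=\frac1N\sum_{j=1}^{N-1}j(N-j)\,\Delta f(j).
\]
Up to a factor $N/(N+1)$, this is the aggregate unmasking growth complexity of \cite{wainwright}. It is at most $\min\{\TC(\pi),\DTC(\pi)\}$, since these two quantities equal $\sum_j(N-j)\Delta f(j)$ and $\sum_jj\Delta f(j)$ \cite{chen}. The proof is more technical and is given in the appendix.

\begin{theorem}\label{thm:profile}
Let $\eps>0$ and let $w:\{0,\dots,N\}\to[0,\infty)$ satisfy $w(N)=0$ and
\[
w(j)\geq r_\ba(j)-j,\qquad |w(j)-w(j-1)|\leq\eps\qquad(1\leq j\leq N).
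\]
Set $\mu_w=\sum_{j=1}^{N-1}w(j)\Delta f(j)$. For every $t>0$, with probability at least $1-4e^{-t}$,
\[
\Ef(\bz)\leq\mu_w+C\sqrt{\big(\mu_w+\eps^2\Gamma(\pi)\big)Lt}+C(1+\eps)Lt,
\]
where $C$ is a universal constant.
\end{theorem}

For instance, take $\eps\leq1$, $w(j)=\eps j(N-j)/N$ and $a_{k+1}=a_k+1+\lfloor w(a_k+1)\rfloor$. The assumptions hold because $w$ is $\eps$-Lipschitz, and $K=O(\eps^{-1}\log N)$ because $w(j)\geq\frac\eps2\min\{j,N-j\}$. We obtain
\[
\Ef(\bz)\leq\eps\Gamma(\pi)+O\big(\sqrt{\eps\Gamma(\pi)Lt}+Lt\big).
\]
Thus the rate $\Gamma(\pi)\log N/K$, known on average from \cite{dmitriev,wainwright}, also holds for a fixed ordering up to this deviation term.

\subsection{Concentration around the mean}

For equal blocks of size $s$ and a linear profile, \eqref{eq:exact} gives $\Ef=\frac{N}{N-1}\frac{s-1}{2}D(\pi)$. This is about half of the leading term in \eqref{eq:poisson_tail}. One might hope that regularity of the profile makes $\Ef(\bz)$ concentrate at the smaller value. The answer depends on the number of iterations, as we prove in the appendix.

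\begin{theorem}\label{thm:threshold}
Let $N=Ks$ and $a_k=ks$, with $K,s\to\infty$. The target and the alphabet may depend on $N$.
\begin{enumerate}
\item[(i)] Suppose that $K/\sqrt N\to0$. If $\max_j\Delta f(j)=O(D(\pi)/N)$ and $L=O(D(\pi))$, then $\E|\Ef(\bz)-\Ef|=o(sD(\pi))$.
\item[(ii)] Suppose that $K/\sqrt N\to\infty$. For every $\gamma>0$ there are targets with $\Delta f$ exactly constant and $D(\pi)\sim L$, so that $\Ef\sim sD(\pi)/2$, for which
\[
\liminf_{N\to\infty}\Pr\big(\Ef(\bz)\geq(1-\gamma)\,sD(\pi)\big)>0.
\]
\end{enumerate}
\end{theorem}

In the second regime, therefore, the leading constant of \eqref{eq:poisson_tail} cannot be lowered even when the information profile is exactly linear.

\section{Extensions and future work}

Theorem~\ref{thm:clock} requires the coordinates to be selected independently given the history, and before their values are drawn. It does not cover remasking, or rules that first draw candidate tokens and then decide which ones to keep. It also leaves open how the clocks should be moved for a given target. The gain can be large. If $\bx$ consists of $N/2$ independent pairs of equal tokens, running one clock of each pair to the end before starting the other gives zero error with at most twice the iterations of tau-leaping. Finally, the examples of Theorem~\ref{thm:threshold}(ii) use large alphabets, and we do not know whether the threshold $\sqrt N$ is the same for a fixed alphabet.

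\appendix

\section{Additional proofs}

Below, $C$ denotes a universal constant that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:profile}}

Let $\sF_j$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_j$, and let $M_j=[N]\setminus\sigma_{\leq j}$. Set $p_j=w(j)/(N-j)\in[0,\eps]$ for $j<N$, and $p_N=0$. Define
\[
d_j=\sum_{i\in M_j}\big(h(i|\sigma_{<j})-h(i|\sigma_{\leq j})\big)\geq0,\qquad R=\sum_{j=1}^Np_jd_j .
\]
Given $\sF_j$, the coordinate $\sigma_{j+1}$ is uniform on $M_j$. Hence $\E[d_j]=(N-j)\Delta f(j)$ for $j<N$, and $\E[R]=\mu_w$. We first compare $\Ef(\bz)$ with $R$, and then bound the upper tail of $R$.

\underline{1st step: comparison with $R$.}
We claim that, for $\lambda\geq0$,
\begin{equation}\label{eq:compare}
\E\big[\exp\big(\lambda\Ef(\bz)-\lambda e^\lambda R\big)\big]\leq1 .
\end{equation}
We need a fact about elementary symmetric polynomials. If $v\in[1,\infty)^n$ and $1\leq m\leq n$, then $m\,e_m(v_{-i})\geq(n-m)e_{m-1}(v_{-i})$. It follows that $e_m(v)=v_ie_{m-1}(v_{-i})+e_m(v_{-i})\geq\frac nme_{m-1}(v_{-i})$, and thus
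\begin{equation}\label{eq:sym}
\frac{\partial\log e_m(v)}{\partial\log v_i}=\frac{v_i\,e_{m-1}(v_{-i})}{e_m(v)}\leq\frac mn\,v_i .
\end{equation}
Fix a block $z_k$. For $a_{k-1}\leq j\leq a_k$ and $i\in M_j$, let
\[
v_i(j)=\exp\big(\lambda h(i|\bz_{<k})-\lambda h(i|\sigma_{\leq j})\big)\in[1,e^\lambda].
\]
Let $W_j$ be the average of $\prod_{i\in S}v_i(j)$ over the subsets $S\subseteq M_j$ of size $a_k-j$. Note that $W_{a_{k-1}}=W_{a_k}=1$. For $j>a_{k-1}$, let $W_j^-$ be the same average with $v_i(j-1)$ in place of $v_i(j)$. Then
\[
\E\big[v_{\sigma_j}(j-1)W_j^-\,\big|\,\sF_{j-1}\big]=W_{j-1},\qquad \log W_j-\log W_j^-\leq\lambda e^\lambda p_jd_j .
\]
The identity holds because $\{\sigma_j\}\cup S$ is a uniform subset of $M_{j-1}$ of size $a_k-j+1$. The inequality is trivial for $j=a_k$. For $j<a_k$ it follows by integrating \eqref{eq:sym} with $m=a_k-j\leq w(j)$ and $n=N-j$. Therefore
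\[
W_j\prod_{l=a_{k-1}+1}^jv_{\sigma_l}(l-1)\,e^{-\lambda e^\lambda p_ld_l},\qquad a_{k-1}\leq j\leq a_k,
\]
is a supermartingale that starts from $1$. Since $v_{\sigma_l}(l-1)=e^{\lambda X_{\sigma_l}}$, conditioning successively on the blocks and using \eqref{eq:sumX} gives \eqref{eq:compare}.

\underline{2nd step: summation by parts.}
Let $c_i=\E[h(i|\sigma_{<T_i})]\in[0,1]$, and define
\[
\xi_j=h(\sigma_j|\sigma_{<j})-c_{\sigma_j}\in[-1,1],\qquad V=\sum_{j=1}^N|\xi_j|,\qquad G_j=\sum_{i\in M_j}\big(h(i|\sigma_{\leq j})-c_i\big).
\]
We have $d_j=G_{j-1}-G_j-\xi_j$ and $G_N=0$, so that
\[
R=p_0G_0+\sum_{j=1}^N\big((p_j-p_{j-1})G_{j-1}-p_j\xi_j\big).
\]
Moreover $G_{j-1}=(N-j+1)\E[\xi_j|\sF_{j-1}]$. Set $\beta_j=(N-j+1)(p_j-p_{j-1})=w(j)-w(j-1)+p_j$, which satisfies $|\beta_j|\leq2\eps$. Then $R=p_0G_0+\Phi+Y$, where
\[
\Phi=\sum_{j=1}^N\big(w(j)-w(j-1)\big)\xi_j,\qquad Y=\sum_{j=1}^N\beta_j\big(\E[\xi_j|\sF_{j-1}]-\xi_j\big).
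\]
As $G_0$ is deterministic and $\E[Y]=0$, we obtain
\begin{equation}\label{eq:parts}
R=\mu_w+(\Phi-\E[\Phi])+Y .
\end{equation}

\underline{3rd step: the bound $\E[V]\leq4\Gamma(\pi)$.}
We use unions of independent random sets, as in the threshold theorem of Bollob\'as and Thomason \cite{bt}. Let $i$ be uniform on $[N]$, and let $S,S'$ be the sets that precede $i$ in two independent uniform permutations. Their sizes $k,l$ are independent and uniform on $\{0,\dots,N-1\}$. Given $(i,k,l)$, they are independent uniform subsets of $[N]\setminus\{i\}$ of these sizes. By Jensen's inequality and symmetry,
\[
\E[V]=N\,\E|h(i|S)-c_i|\leq2N\,\E[Q],\qquad Q=\big(h(i|S)-h(i|S')\big)_+ .
\]
Condition on $k$ and $l$. If $k+l\leq N-1$, enlarge $S\cup S'$ at random to a set $S''\subseteq[N]\setminus\{i\}$ of size $k+l$. By symmetry $S''$ is uniform. By \eqref{eq:mono} we have $Q\leq h(i|S)-h(i|S'')$, and the latter has mean $f(k+l)-f(k)$. If $k+l>N-1$, take instead a random subset $S''$ of $S\cap S'$ of size $k+l-N+1$. Then $Q\leq h(i|S'')-h(i|S')$, which has mean $f(l)-f(k+l-N+1)$. In each of the two cases a given pair of arguments of $f$ occurs at most once. Hence
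\[
\E[Q]\leq\frac2{N^2}\sum_{0\leq k\leq l\leq N-1}\big(f(l)-f(k)\big)=\frac{2\,\Gamma(\pi)}N,
\]
which gives the claim.

\underline{4th step: concentration of $V$ and $\Phi$.}
We use the modified logarithmic Sobolev inequality for random transpositions \cite{gq,goel}. It states that, for every real function $F$ of a uniform permutation,
\begin{equation}\label{eq:mlsi}
\Ent(e^F)\leq\frac{C}N\sum_{l<m}\E\big[(e^{F}-e^{F^{lm}})(F-F^{lm})\big].
\end{equation}
Here $\Ent(e^F)=\E[Fe^F]-\E[e^F]\log\E[e^F]$, and $F^{lm}$ is the value of $F$ after the entries in positions $l$ and $m$ are exchanged.

Fix $l<m$ and use primes for quantities computed after the exchange. Only the $\xi_j$ with $l\leq j\leq m$ can change. Let $i=\sigma_l$, $A=\sigma_{<l}$ and $B=\{\sigma_j:l<j<m\}$. For $l<j<m$, the number $y_j=h(\sigma_j|\sigma_{<j}\setminus\{i\})-c_{\sigma_j}$ is at least $\max\{\xi_j,\xi_j'\}$ by \eqref{eq:mono}. Telescoping gives
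\[
\sum_{l<j<m}(y_j-\xi_j)=h(i|A)-h(i|A\cup B)\leq\xi_l-\xi_m',
\]
and in the same way $\sum_{l<j<m}(y_j-\xi_j')\leq\xi_l'-\xi_m$. Writing $u=|\xi_l|+|\xi_m|$, we conclude that
\[
\sum_{j=1}^N|\xi_j-\xi_j'|\leq2(u+u')\leq8 .
\]
Let $Z$ be either $V$ or $\Phi/\eps$. In both cases $|Z-Z'|\leq\sum_j|\xi_j-\xi_j'|$. For $0<\lambda\leq1/8$, the numbers $e^{\lambda Z}$ and $e^{\lambda Z'}$ are then within a factor $e$ of each other, and
\[
(e^{\lambda Z}-e^{\lambda Z'})(\lambda Z-\lambda Z')\leq16e\,\lambda^2\big(ue^{\lambda Z}+u'e^{\lambda Z'}\big).
\]
The two terms on the right have the same mean, and the sum of $u$ over all $l<m$ is $(N-1)V$. Thus \eqref{eq:mlsi} gives, for a universal constant $C_1\geq4$,
\begin{equation}\label{eq:ent}
\Ent(e^{\lambda Z})\leq C_1\lambda^2\,\E[Ve^{\lambda Z}].
\end{equation}
We conclude with the entropy method, as in \cite{blm}. Let $\lambda_0=1/(2C_1)$ and $\psi(\lambda)=\log\E[e^{\lambda V}]$. For $Z=V$, inequality \eqref{eq:ent} reads $(\psi(\lambda)/\lambda)'\leq C_1\psi'(\lambda)$. Integrating over $(0,\lambda_0]$ gives $\psi(\lambda_0)\leq2\lambda_0\E[V]$. For $Z=\Phi/\eps$, the variational formula for entropy gives
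\[
\lambda_0\,\E[Ve^{\lambda Z}]\leq\Ent(e^{\lambda Z})+\psi(\lambda_0)\,\E[e^{\lambda Z}].
\]
Inserting this in \eqref{eq:ent}, we find $\Ent(e^{\lambda Z})\leq4C_1\lambda^2\,\E[V]\,\E[e^{\lambda Z}]$ for $\lambda\leq\lambda_0$. The same integration yields $\log\E[e^{\lambda(Z-\E Z)}]\leq4C_1\lambda^2\E[V]$ in this range. By Chernoff's bound and the third step, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:VPhi}
V\leq C\big(\Gamma(\pi)+t\big),\qquad\Phi-\E[\Phi]\leq C\eps\big(\sqrt{\Gamma(\pi)t}+t\big).
\end{equation}

\underline{5th step: conclusion.}
Let $0<\lambda\leq1/(4\eps)$ and $\zeta_j=-\lambda\beta_j\xi_j$, so that $|\zeta_j|\leq1/2$. In this range $e^{\zeta-\zeta^2}\leq1+\zeta$, whence $\E[e^{\zeta_j-\zeta_j^2}|\sF_{j-1}]\leq e^{\E[\zeta_j|\sF_{j-1}]}$. Since $\sum_j\zeta_j^2\leq4\lambda^2\eps^2V$, we get $\E[\exp(\lambda Y-4\lambda^2\eps^2V)]\leq1$. Thus $Y\leq4\lambda\eps^2V+t/\lambda$ with probability at least $1-e^{-t}$.

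Choose $\lambda=\frac1{4\eps}\sqrt{t/(\Gamma(\pi)+t)}$. Together with \eqref{eq:parts} and \eqref{eq:VPhi}, this shows that with probability at least $1-3e^{-t}$,
\[
R\leq\bar R:=\mu_w+C\eps\big(\sqrt{\Gamma(\pi)t}+t\big).
\]
Finally, apply Markov's inequality to \eqref{eq:compare} with $\lambda=\sqrt{t/(\bar R+t)}\leq1$, for which $e^\lambda\leq1+2\lambda$. With probability at least $1-4e^{-t}$,
\[
\Ef(\bz)\leq e^\lambda\bar R+\frac t\lambda\leq\bar R+3\sqrt{(\bar R+t)t}.
\]
The theorem follows because $\sqrt{(\bar R+t)t}\leq\sqrt{\mu_wt}+(\bar R-\mu_w)+2t$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\underline{Part (i).}
Write $D=D(\pi)$, fix $\eps\geq1$, and let
\[
w(j)=\max_{1\leq l\leq N}\big(r_\ba(l)-l-\eps|l-j|\big)_+ .
\]
This function satisfies the assumptions of Theorem~\ref{thm:profile} and is bounded by $s$. It equals $r_\ba(j)-j$ whenever $r_\ba(j)-j\geq s/\eps$, which leaves at most $s/\eps+1$ exceptional indices per block. By \eqref{eq:exact} and the assumption on $\Delta f$,
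\[
\mu_w-\Ef\leq K(s/\eps+1)\,s\,\max_j\Delta f(j)=O(sD/\eps+D).
\]
We have $\mu_w\leq sD$, $\Gamma(\pi)\leq ND$ and $L=O(D)$. Integrating the tail bound of Theorem~\ref{thm:profile} therefore gives $\E[(\Ef(\bz)-\mu_w)_+]=O(\eps\sqrt N\,D)$. Hence
\[
\E|\Ef(\bz)-\Ef|=2\,\E[(\Ef(\bz)-\Ef)_+]=sD\cdot O\Big(\frac1\eps+\frac{\eps K}{\sqrt N}\Big),
\]
with an implicit constant that does not depend on $\eps$. Let $N\to\infty$ and then $\eps\to\infty$.

\underline{Part (ii), 1st step: the construction.}
We may assume $\gamma<1/10$, and it suffices to prove the claim with $C\gamma$ in place of $\gamma$. All estimates below hold for $N$ large enough. By a \emph{product} of targets we mean the law obtained by drawing independent samples from them and letting the $i$-th token be the tuple of their $i$-th tokens. The quantities $L$, $D$, $\Delta f$ and $\Ef(\bz)$ are additive under products. We measure them in units of $\log q$.

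Let $m=\lceil s^2/\gamma^3\rceil$, so that $m\to\infty$ and $m=o(N)$. Let $A=[N-m]$ and $\rho=1-m/N$. Define $\pi_0$ as the product of the codes $\RS(A,r_k)$ over the integers $k\in[\gamma K,(1-\gamma)K]$, where
\[
r_k=\lceil\rho ks+2\gamma s\rceil .
\]
The $m$ coordinates outside $A$ blur the positions at which the thresholds $r_k$ are crossed, which flattens the profile. However, they shift all these positions in a strongly correlated way.

\underline{2nd step: making the profile linear.}
The increments of the profile of $\pi_0$ are
\[
\Delta f_0(j)=\sum_k\Pr\big(\sigma_j,\sigma_{j+1}\in A,\ |\sigma_{<j}\cap A|=r_k-1\big).
\]
This vanishes unless $r_k\leq j\leq r_k+m$ for some $k$, which forces $\gamma N/2\leq j\leq(1-\gamma/2)N$. For such $j$, and given $\sigma_j,\sigma_{j+1}\in A$, the variable $|\sigma_{<j}\cap A|$ is hypergeometric with variance at least $\gamma m/5$. Its law is log-concave, and the largest atom of a log-concave law on the integers is at most a universal constant divided by the standard deviation \cite{bmm}. Every atom is thus at most $C\gamma/s$.

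Under a unimodal law, a set of integers with gaps at least $g$ has mass at most $1/g$ plus twice the largest atom. The gaps between the $r_k$ are at least $\rho s-1$, so
\[
b:=\max_j\Delta f_0(j)\leq\frac{1+C\gamma}s .
\]
Let $n$ be a common denominator of the rational numbers $\Delta f_0(j)$. The profile increments of $\RS([N],j)$ equal $1$ at $j$ and $0$ elsewhere. Define $\pi$ as the product of $n$ copies of $\pi_0$ and, for each $1\leq j<N$, of $n(b-\Delta f_0(j))$ copies of $\RS([N],j)$. Then $\Delta f(j)=nb$ for all $j$, and
\[
D(\pi)=(N-1)nb\leq(1+C\gamma)nK .
\]
Each code contributes $1$ to $L$ and at least $\rho$ to $D(\pi)$, so $D(\pi)\sim L$.

\underline{3rd step: a set of bad orderings.}
Let $n_j=|\sigma_{\leq j}\cap A|$. The variable $\max_j|n_j-\rho j|/(\rho m)$ has the null distribution of the two-sample Kolmogorov--Smirnov statistic with sample sizes $m$ and $N-m$. By Donsker's theorem, $\max_j|n_j-\rho j|/\sqrt m$ therefore converges in law to $\sup_u|\mathbb B_u|$, where $\mathbb B$ is a Brownian bridge. Hence the probability of the event
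\[
\max_j|n_j-\rho j|\leq\gamma s
\]
tends to $\Pr(\sup_u|\mathbb B_u|\leq\gamma^{5/2})$, which is positive.

On this event $n_{ks}<r_k$ and $n_{(k+1)s}-r_k\geq(1-4\gamma)s$ for every $k$ used in the construction. There are at least $(1-3\gamma)K$ such indices. All the terms of the factorization error are non-negative, so \eqref{eq:overshoot} gives
\[
\Ef(\bz)\geq(1-7\gamma)\,nKs\geq\frac{1-7\gamma}{1+C\gamma}\,sD(\pi).
\]
This completes the proof. \qed

\end{document}
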